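\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{Sharp Rates for Distribution-on-Distribution Regression\\ under Full and Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regression model of Ghodrati and Panaretos, in which a monotone transport map links a covariate distribution to a response distribution. Given $N$ fully observed pairs, we bound the risk of the Fr\'echet least squares estimator in terms of a concentration profile of the covariates. The known rate $N^{-1/3}$ improves to $o(N^{-1/3})$ for every fixed law of absolutely continuous covariates, and to $N^{-1/2}$ for uniformly bounded densities. When each distribution is seen through $n$ draws, we show that an isotonic regression of corrected order statistics incurs an additional error of order $(n\log N)^{-1/4}+n^{-1/2}$, with no smoothness assumption. This falls to $(n\log N)^{-1/2}+n^{-1}$ under a Lipschitz condition. Lower bounds show that these rates are minimax, up to universal constants, for every profile and all $N$ and $n$.
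\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

In many data sets each unit of observation is a probability distribution on the line. The Wasserstein metric compares such objects through their quantiles, and gives a meaning to averages and to least squares \citep{PZ}. A regression of one distribution on another can then be specified through linear operators between tangent spaces \citep{CLM}, or directly through a rearrangement of mass. The second route was introduced by Ghodrati and Panaretos \citep{GP}. In their model the conditional Fr\'echet mean of the response is the image of the covariate under an unknown nondecreasing map $T_0$.

The main result of \citep{GP} has two parts. If $N$ pairs of distributions are observed exactly, the Fr\'echet least squares estimator of $T_0$ converges at rate $N^{-1/3}$ (their Theorem 3.8). If each distribution is reconstructed from $n$ draws with Wasserstein error $r_n^{-1}$, and all maps are Lipschitz, the bound is $N^{-1/3}+r_n^{-1/2}$ (their Theorem 3.9). The same authors later proved a lower bound of order $N^{-1/3}$ \citep{GPminimax}. It uses point masses as covariates, which reduces the model to ordinary isotonic regression \citep{Zhang} but lies outside the original assumptions. The model has since been extended to higher dimensions \citep{GPhigh} and to several covariates \citep{CLBL}. Two questions about the basic model remain: how much is gained when the covariates are spread out, and what is the true cost of observing only samples?

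The second question was recently answered for a fixed, known covariate, where the problem is to estimate a Wasserstein barycenter. Following work in \citep{BGKL,PSWG}, Bourarach, Heck and Patilea \citep{BHP} showed that the minimax rate for that problem is $N^{-1/2}+(n\log N)^{-1/4}+n^{-1/2}$, and found faster rates for smooth densities. They average unbiased estimates of polynomial projections of the quantile functions. In regression this average no longer estimates the target, because a given quantile level corresponds to a different, unobserved argument of $T_0$ in each pair.

In this paper we answer both questions for the regression model. We attach to the law of the covariate a profile $\kappa(L)\in[1,L]$, equal to $L$ times the probability that two draws from the same covariate fall in the same one of $L$ equiprobable bins. We prove that the minimax mean squared error has order
\begin{equation}\label{eq:headline}
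\inf_L\Big\{\frac{\kappa(L)}{N}+\frac1{\sqrt{NL}}\Big\}
+\{n\log(eN)\}^{-(1+\alpha)/2}+n^{-(1+\alpha)} .
\end{equation}
Here $\alpha\in[0,1]$ is a H\"older exponent, with $\alpha=0$ meaning no assumption, and $n=\infty$ corresponds to full observation. For $n=\infty$ the rate is attained by the estimator of \citep{GP} itself. For finite $n$ it is attained by one isotonic regression, after a linear correction of the sorted responses. Neither estimator uses $\kappa$ or $\alpha$.

\section{Background and Notation}

We work on $\Omega=[0,1]$; other compact intervals follow by rescaling. For a probability measure $\mu$ on $\Omega$, let $F_\mu$ and $F_\mu^{-1}$ be its distribution and quantile functions. The Wasserstein distance is $d_{\mathcal W}(\mu,\nu)=\|F_\mu^{-1}-F_\nu^{-1}\|_2$, where $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. Let $\T$ be the set of all nondecreasing maps $\Omega\to\Omega$. For $T\in\T$, the push-forward $T\#\mu$ has quantile function $T\circ F_\mu^{-1}$ almost everywhere. See \citep{PZ} for these facts.

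We write $\|\cdot\|_Q$ for the norm of $L^2(Q)$, and $|\zeta|$ for the total variation measure of a signed measure $\zeta$. Norms on $\mathbb R^n$ are normalised: $|v|_1=n^{-1}\sum_j|v_j|$ and $|v|_2^2=n^{-1}\sum_jv_j^2$. We put $\LL=\{1,2,4,\dots\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

\section{Distribution-on-Distribution Regression}

\subsection{The Model and the Concentration Profile}

Let $(\mu_i,T_{\epsilon_i})$, $i=1,\dots,N$, be independent copies of a pair $(\mu,T_\epsilon)$ consisting of a random probability measure on $\Omega$ and a random map. The model of \citep{GP} is
\begin{equation}\label{eq:model}
\nu_i=T_{\epsilon_i}\#(T_0\#\mu_i).
\end{equation}
Let $P$ be the law of $(\mu_i,\nu_i)$, and let $Q=\E\mu$ be the linear average of the covariate. The loss of an estimate $T$ is $\|T-T_0\|_Q^2$, which is the mean of $d^2_{\mathcal W}(T\#\mu,T_0\#\mu)$ over a new covariate. The following is assumed throughout.

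\begin{assumption}\label{ass:model}
The maps $T_0$ and $T_\epsilon$ belong to $\T$, we have $\E\{T_\epsilon(x)\mid\mu\}=x$ for all $x\in\Omega$, and $Q$ has no atoms.
\end{assumption}

This covers the setting of \citep{GP}, where $\mu$ is absolutely continuous. (For maps in $\T$, the identity $\E T_\epsilon(x)=x$ extends from almost all $x$ to all $x$ by monotonicity.) Writing $g_\mu=T_0\circ F_\mu^{-1}$, we obtain
\begin{equation}\label{eq:mean}
\E\{F_\nu^{-1}(p)\mid\mu\}=g_\mu(p)\quad\text{for almost every }p\in(0,1).
\end{equation}

For $L\in\LL$, let $\mathcal I_L$ be the partition of $\Omega$ into the preimages under $F_Q$ of $[0,1/L]$, $(1/L,2/L]$, \dots, $(1-1/L,1]$. These partitions are nested, and their cells are intervals of $Q$-mass $1/L$. The \emph{concentration profile} of the covariate is
\[
\kappa_P(L)=L\sum_{I\in\mathcal I_L}\E\,\mu(I)^2 .
\]
Thus $\kappa_P(L)-1$ is the expected $\chi^2$ divergence of $\mu$ from $Q$ after binning. A deterministic covariate has $\kappa_P(L)=1$, and a random point mass has $\kappa_P(L)=L$.

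We call \emph{profile} any function $\kappa$ on $\LL$ with $\kappa(1)=1$ and $\kappa(L)\le\kappa(2L)\le2\kappa(L)$. The function $\kappa_P$ is a profile, because $(a+b)^2\le2(a^2+b^2)\le2(a+b)^2$ for $a,b\geq0$. Define
\[
\rho_N(\kappa)=\inf_{L\in\LL}\Big\{\frac{\kappa(L)}N+\frac1{\sqrt{NL}}\Big\}.
\]
Since $1\le\kappa(L)\le L$, we always have $N^{-1}\le\rho_N(\kappa)\le3N^{-2/3}$.

The effect of sampling will depend on the following condition, in which $\alpha\in[0,1]$ and $H\geq1$.

\begin{assumption}\label{ass:holder}
Almost surely, $|g_\mu(p)-g_\mu(p')|\le H|p-p'|^\alpha$ for all distinct $p,p'\in(0,1)$.
\end{assumption}

It always holds with $\alpha=0$ and $H=1$. It holds with $\alpha=1$ if $T_0$ is Lipschitz and each covariate is supported on an interval, on which its density exceeds a fixed positive constant. It places no restriction on the error maps.

\subsection{The Estimators and Their Computation}

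Under \emph{full observation} the data are the pairs $(\mu_i,\nu_i)$, and we use the estimator of \citep{GP},
\[
\hat T_N\in\arg\min_{T\in\T}\sum_{i=1}^Nd_{\mathcal W}^2(T\#\mu_i,\nu_i).
\]
A minimiser exists by Helly's selection theorem and dominated convergence. Here and below, the results apply to any measurable choice of minimiser.

Under \emph{partial observation} we see $n$ draws from each $\mu_i$ and $n$ draws from each $\nu_i$, all independent given the measures. Denote the sorted samples by $X_{i1}\le\dots\le X_{in}$ and $Y_{i1}\le\dots\le Y_{in}$, and let $Y_i=(Y_{ij})_{j\le n}$. With $\beta_j$ the $\mathrm{Beta}(j,n-j+1)$ density, define the $n\times n$ matrices
\[
\Pi_{jl}=\frac1n\langle\beta_j,\beta_l\rangle
=\frac n{2n-1}\,\frac{\binom{n-1}{j-1}\binom{n-1}{l-1}}{\binom{2n-2}{j+l-2}},
\qquad A_r=\sum_{l=0}^{r-1}(\Id-\Pi)^l,\quad r=1,2,\dots
\]
The \emph{corrected estimator of order $r$} is
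\begin{equation}\label{eq:estimator}
\hat T^{(r)}_{n,N}\in\arg\min_{T\in\T}\sum_{i=1}^N\sum_{j=1}^n\big\{T(X_{ij})-(A_rY_i)_j\big\}^2 .
\end{equation}
For $r=1$ this is Fr\'echet least squares applied to the unsmoothed empirical measures. In general the responses are computed from $A_{l+1}Y_i=Y_i+(\Id-\Pi)A_lY_i$. One then runs the pool-adjacent-violators algorithm on the $nN$ pairs, truncates the fitted values to $[0,1]$, and extends them to a nondecreasing step function.

\subsection{Rates of Convergence}

We begin with full observation.

\begin{theorem}\label{thm:full}
For every $N\geq1$,
\[
\E\|\hat T_N-T_0\|_Q^2\lesssim\rho_N(\kappa_P).
\]
\end{theorem}

\begin{corollary}\label{cor:full}
\begin{enumerate}
\item[(a)] Fix $P$ such that $\mu$ almost surely has no atoms. Then $N^{2/3}\,\E\|\hat T_N-T_0\|_Q^2\to0$.
\item[(b)] If $\mu$ almost surely has a density bounded by $D$, then $\E\|\hat T_N-T_0\|_Q^2\lesssim D/N$.
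\item[(c)] If $\kappa_P(L)\le DL^\gamma$ for all $L$, with $\gamma\in[0,1]$, then $\E\|\hat T_N-T_0\|_Q^2\lesssim DN^{-(1+\gamma)/(1+2\gamma)}$.
\end{enumerate}
\end{corollary}

Part (a) shows that $N^{-1/3}$ is not the exact rate for any fixed model satisfying the assumptions of \citep{GP}. Part (b) needs no lower bound on the densities and no common support. It applies, for instance, to the Beta mixtures simulated in \citep{GP}. We turn to partial observation.

\begin{theorem}\label{thm:partial}
Under Assumption \ref{ass:holder}, for all integers $N,n,r\geq1$,
\begin{equation}\label{eq:oracle}
\E\|\hat T^{(r)}_{n,N}-T_0\|_Q^2\lesssim
\rho_N(\kappa_P)+H\big[n\min\{n,\log(er)\}\big]^{-(1+\alpha)/2}+\frac{r^4}{nN^{1/3}} .
\end{equation}
In particular, for $r=\lfloor N^{1/13}\rfloor$,
\begin{equation}\label{eq:partial}
\E\|\hat T^{(r)}_{n,N}-T_0\|_Q^2\lesssim
\rho_N(\kappa_P)+H\{n\log(eN)\}^{-(1+\alpha)/2}+Hn^{-(1+\alpha)} .
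\end{equation}
\end{theorem}

\subsection{Minimax Optimality}

Given a profile $\kappa$ and $\alpha\in[0,1]$, let $\mathcal P(\kappa,\alpha)$ be the class of models in which $\mu$ is almost surely absolutely continuous, $T_\epsilon$ is independent of $\mu$, $\kappa_P\le2\kappa$, and Assumption \ref{ass:holder} holds with $H=1$. For $\kappa(L)=L$ and $\alpha=0$ the last two conditions are void, and we recover the model of \citep[Theorem 3.8]{GP}. For a class $\mathcal P$, put
\[
\mathcal R_{n,N}(\mathcal P)=\inf_{\hat T}\sup_{P\in\mathcal P}\E\|\hat T-T_0\|_Q^2 .
\]
The infimum is over all estimators based on $n$ draws per measure, and $n=\infty$ stands for full observation.

\begin{theorem}\label{thm:minimax}
For every profile $\kappa$, every $\alpha\in[0,1]$, every $N\geq1$ and every $1\le n\le\infty$,
\[
\mathcal R_{n,N}\{\mathcal P(\kappa,\alpha)\}\asymp
\rho_N(\kappa)+\{n\log(eN)\}^{-(1+\alpha)/2}+n^{-(1+\alpha)} .
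\]
\end{theorem}

Theorem 3.9 of \citep{GP} assumes a bound on the derivatives of the maps, which its proof uses as a Lipschitz condition. To cover that setting, let $\mathcal P_{\rm Lip}(\kappa,\alpha)$ be the subclass in which $T_0$ and $T_\epsilon$ are $B$-Lipschitz, for a fixed $B\geq108$.

\begin{proposition}[Lipschitz Maps]\label{prop:lip}
If $\alpha=1$ or $n=\infty$, Theorem \ref{thm:minimax} also holds for $\mathcal P_{\rm Lip}(\kappa,\alpha)$. Moreover,
\[
\mathcal R_{n,N}\{\mathcal P_{\rm Lip}(\kappa,0)\}\gtrsim\rho_N(\kappa)+n^{-1/2}\{\log(eN)\}^{-3/2}+n^{-2}.
\]
\end{proposition}

\subsection{Interpretation and Comparison}

Uniformly over measures on $\Omega$, the empirical measure has Wasserstein error $r_n^{-1}=n^{-1/4}$. This improves to $n^{-1/2}$ when the quantile function is Lipschitz \citep{BL}. With these values, the bounds on $\|\hat T-T_0\|_Q$ compare as follows, for $N\geq2$.
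\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Setting & Bound of \citep{GP} & Minimax rate\\
\hline
Full observation & $N^{-1/3}$ & $\rho_N^{1/2}$\\
Samples, $\alpha=0$ & $N^{-1/3}+n^{-1/8}$ & $\rho_N^{1/2}+(n\log N)^{-1/4}+n^{-1/2}$\\
Samples, $\alpha=1$ & $N^{-1/3}+n^{-1/4}$ & $\rho_N^{1/2}+(n\log N)^{-1/2}+n^{-1}$\\
\hline
\end{tabular}
\end{center}
In the last two rows the earlier bound requires Lipschitz error maps, and ours does not. Over the unrestricted model, the rate $N^{-1/3}$ is attainable if and only if $n$ is at least of order $N^{4/3}/\log N$, whereas the earlier bound asks for $N^{8/3}$. For bounded profiles and $\alpha=1$, the rate $N^{-1/2}$ is attainable if and only if $n$ is at least of order $N/\log N$.

For $\alpha=0$, the terms in $n$ are those found for barycenters in \citep{BHP}. Theorem \ref{thm:minimax} therefore says that having random covariates, themselves seen only through samples, adds nothing to the order of the sampling error. From \citep{BHP} we take the idea of removing the bias of order statistics by inverting the Bernstein--Durrmeyer operator. We do so by Landweber iteration \citep{Landweber}, which is related to iterated bootstrap correction in binomial models \citep{JH}. The lower bounds in $n$ use moment matching along an affine family of measures, as in \citep{BHP} and, for binomial mixtures, in \citep{TKV,VKVK}.

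The upper bounds rest on two further ingredients. The first is an inequality for monotone maps that responds to the spread of each covariate (Lemma \ref{lem:local}). The second deals with the fact that $A_r$ can amplify noise by a power of $N$. Because the responses are sorted, the correction is much smaller in $|\cdot|_1$ than in $|\cdot|_2$ (Lemma \ref{lem:correction}), and this keeps it from spoiling the term $\rho_N$.

\begin{remark}[Scope]
Optimality is asserted over classes defined by a profile, and not for each individual law of the covariate. For the subclass $\mathcal P_{\rm Lip}(\kappa,0)$, our bounds on the squared error differ by a factor of order at most $\min\{n,\log(eN)\}$, and we do not close this gap. The exponent $1/13$ and the constants have not been optimised.
\end{remark}

\section{Proofs}

In the first three lemmas, $\zeta_1,\dots,\zeta_N$ are i.i.d.\ random signed measures on $\Omega$ with bounded total variation, and
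\[
Z_\zeta=\frac1N\sum_{i=1}^N(\zeta_i-\E\zeta_i).
\]
The first lemma is a form of the standard maximal inequality for monotone processes; compare \citep{VW}.

\begin{lemma}\label{lem:max}
For an interval $I$, let $W(I)$ be the supremum of $|Z_\zeta(J)|$ over intervals $J\subset I$. Then $\E W(I)^2\lesssim N^{-1}\E\{|\zeta_1|(I)^2\}$.
\end{lemma}

\begin{proof}
By the Jordan decomposition we may assume $\zeta_i\geq0$. For $x\in\mathbb R$ let $v(x)\in\mathbb R^N$ have coordinates $v_i(x)=\zeta_i(I\cap(-\infty,x])$, and let $\|\cdot\|$ be the usual Euclidean norm. We have $W(I)\le2\sup_x|Z_\zeta(I\cap(-\infty,x])|$. Symmetrisation, followed by the comparison of Rademacher with Gaussian multipliers, gives
\[
\E W(I)^2\lesssim N^{-2}\,\E\sup_x\Gamma(x)^2,\qquad\Gamma(x)=\sum_i\gamma_iv_i(x),
\]
with independent standard normal $\gamma_i$. Condition on $v$. For $x\le y$ we have $0\le v_i(x)\le v_i(y)$, so
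\[
\|v(y)-v(x)\|^2\le\|v(y)\|^2-\|v(x)\|^2 .
\]
The increments of $\Gamma$ thus have no larger variance than those of a Brownian motion at the times $\|v(x)\|^2$. The Sudakov--Fernique inequality gives $0\le\E\sup\Gamma\le\|v(1)\|$, and the Gaussian Poincar\'e inequality gives $\operatorname{Var}(\sup\Gamma)\le\|v(1)\|^2$; see \citep{BLM} for both. The same holds for $-\Gamma$. Hence $\E\sup\Gamma^2\le4\|v(1)\|^2=4\sum_i\zeta_i(I)^2$, and it remains to average over $v$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $L\in\LL$, and put
\[
a_1=L\sum_{I\in\mathcal I_L}\E\{|\zeta_1|(I)^2\},\qquad a_2=\max_{I\in\mathcal I_L}\E\{|\zeta_1|(I)^2\}.
\]
There is a random variable $S\geq0$ with $\E S\lesssim a_1/N+\sqrt{a_2/N}$ such that, simultaneously for all $h=T-T_0$ with $T\in\T$,
\[
\Big|\int h\diff Z_\zeta\Big|+\Big|\int h^2\diff Z_\zeta\Big|\le\frac1{20}\|h\|_Q^2+S .
\]
\end{lemma}

\begin{proof}
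List the cells as $I_1,\dots,I_L$ from left to right, and write $W_j=W(I_j)$. Put $u_j=(L\int_{I_j}h^2\diff Q)^{1/2}$ and $u_0=u_{L+1}=0$, so that $\sum_ju_j^2=L\|h\|_Q^2$. Choose $x_j\in I_j$ with $|h(x_j)|\le u_j$. For $1<j<L$ let $\omega_j$ be the oscillation of $T_0$ on $I_{j-1}\cup I_j\cup I_{j+1}$, and set $\omega_1=\omega_L=1$. The $\omega_j$ are deterministic, and $\sum_j\omega_j\le5$.

For $1<j<L$, the oscillation of $T$ on $I_j$ is at most $T(x_{j+1})-T(x_{j-1})\le u_{j-1}+u_{j+1}+\omega_j$. The total variation of $h$ on $I_j$ therefore satisfies
\[
\mathrm{TV}_j(h)\le u_{j-1}+u_{j+1}+2\omega_j ,
\]
and this is trivially true for $j\in\{1,L\}$ as well. Since $|h|\le1$, we also have $\mathrm{TV}_j(h^2)\le2\mathrm{TV}_j(h)$ and $h(x_j)^2\le u_j$.

Any $f$ of bounded variation satisfies $|\int_{I_j}f\diff Z_\zeta|\le\{|f(x_j)|+\mathrm{TV}_j(f)\}W_j$. Indeed, $f-f(x_j)$ is a difference of two nondecreasing functions that vanish at $x_j$ and whose oscillations add up to $\mathrm{TV}_j(f)$. Each of these can be integrated over its level sets, which are intervals. Applying this to $h$ and $h^2$, and using the Cauchy--Schwarz inequality,
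\begin{align*}
\Big|\int h\diff Z_\zeta\Big|+\Big|\int h^2\diff Z_\zeta\Big|
&\le\sum_j(2u_j+3u_{j-1}+3u_{j+1}+6\omega_j)W_j\\
&\le8\|h\|_Q\Big(L\sum_jW_j^2\Big)^{1/2}+6\sum_j\omega_jW_j .
\end{align*}
The claim follows with $S=320L\sum_jW_j^2+6\sum_j\omega_jW_j$, by Lemma \ref{lem:max}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
Define
\[
\zeta_i(A)=\int_0^1\ind\{F_{\mu_i}^{-1}(p)\in A\}\,\{F_{\nu_i}^{-1}(p)-g_{\mu_i}(p)\}\diff p .
\]
Then $|\zeta_i|\le\mu_i$, and $\E\zeta_i=0$ by \eqref{eq:mean}. Let $h=\hat T_N-T_0$. Comparing the criterion at $\hat T_N$ and at $T_0$ gives $\sum_i\int h^2\diff\mu_i\le2\sum_i\int h\diff\zeta_i$. Since $\E\mu_i=Q$,
\[
\|h\|_Q^2\le\Big|\int h^2\diff Z_\mu\Big|+2\Big|\int h\diff Z_\zeta\Big| .
\]
For any $L\in\LL$, Lemma \ref{lem:local} applies to both $(\mu_i)$ and $(\zeta_i)$, with $a_1\le\kappa_P(L)$ and $a_2\le1/L$. Moving $\frac3{20}\|h\|_Q^2$ to the left gives $\E\|h\|_Q^2\lesssim\kappa_P(L)/N+(NL)^{-1/2}$. Now take the infimum over $L$.
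\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:full}]
(a) Let $X,X'$ be conditionally independent draws from $\mu$. The ratio $\kappa_P(L)/L$ is the probability that they share a cell of $\mathcal I_L$, so its limit is at most $\Pr\{F_Q(X)=F_Q(X')\}$. This probability is zero: $X\ne X'$ almost surely, and the countably many nondegenerate intervals on which $F_Q$ is constant are $Q$-null. Thus $\kappa_P(L)=o(L)$. Taking $L\in[cN^{1/3},2cN^{1/3})$ gives $\limsup_NN^{2/3}\rho_N(\kappa_P)\le c^{-1/2}$ for every $c\geq1$.

(b) If $|I|$ is the length of a cell, then $\E\mu(I)^2\le D|I|\,Q(I)=D|I|/L$. Hence $\kappa_P\le D$, and we let $L\to\infty$.

(c) Take $L\asymp N^{1/(1+2\gamma)}$, noting that $D\geq\kappa_P(1)=1$.
\end{proof}

Theorem \ref{thm:partial} requires three more lemmas. They control, in turn, the sampling noise, the size of the correction, and the bias. Let $\mu_i^n=n^{-1}\sum_j\delta_{X_{ij}}$.

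\begin{lemma}\label{lem:sampled}
Suppose that $|\zeta_i|\le\mu_i^n$. There is $S\geq0$ with $\E S\lesssim\rho_N(\kappa_P)+n^{-1/2}N^{-2/3}$ such that, for all $h=T-T_0$ with $T\in\T$,
\[
\Big|\int h\diff Z_\zeta\Big|+\Big|\int h^2\diff Z_\zeta\Big|\le\frac1{10}\|h\|_Q^2+S .
\]
\end{lemma}

\begin{proof}
Write $\kappa=\kappa_P$. Since $n\mu_1^n(I)$ is conditionally binomial,
\[
\E\{|\zeta_1|(I)^2\}\le\min\{Q(I),\ \E\mu(I)^2+Q(I)/n\}.
\]
Let $k\in\LL$ satisfy $\sqrt n/2<k\le\sqrt n$, and fix $L\in\LL$. If $L\le k$, apply Lemma \ref{lem:local} at level $L$, where $a_1\le\kappa(L)+L/n\le2\kappa(L)$ and $a_2\le1/L$.

If $L>k$, we use two levels. Let $U$ be the union of the cells $I\in\mathcal I_{L/k}$ with $\E\mu(I)^2>1/L$. There are at most $k\kappa(L/k)\le k\kappa(L)$ of them, so $Q(U)\le n\kappa(L)/L$. Apply Lemma \ref{lem:local} at level $L$ to the restrictions of the $\zeta_i$ to $U$. Here
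\[
a_1\le\kappa(L)+LQ(U)/n\le2\kappa(L),\qquad a_2\le1/L .
\]
Apply it at level $L/k$ to the restrictions to $\Omega\setminus U$. Here
\[
a_1\le\kappa(L/k)+\frac L{kn}\le\kappa(L)+2Ln^{-3/2},\qquad a_2\le\frac1L+\frac k{Ln}\le\frac2L .
\]
Add the two inequalities. In either case we obtain the required inequality with
\[
\E S\lesssim\frac{\kappa(L)}N+\frac1{\sqrt{NL}}+\frac L{n^{3/2}N}.
\]
Let $L_0$ attain the infimum in $\rho_N(\kappa)$ up to a factor of two, and let $L_1\in\LL$ satisfy $L_1\asymp nN^{1/3}$. Since $\kappa$ is nondecreasing, the choice $L=\min(L_0,L_1)$ gives the result.
\end{proof}

Define $\mathcal B:L^2[0,1]\to(\mathbb R^n,|\cdot|_2)$ by $(\mathcal Bf)_j=\langle f,\beta_j\rangle$. This is the mean of $f$ at the $j$th of $n$ uniform order statistics. The adjoint is $\mathcal B^*v=n^{-1}\sum_jv_j\beta_j$, and $\Pi=\mathcal B\mathcal B^*$. Since $n^{-1}\sum_j\beta_j=1$, the matrix $\Pi$ is stochastic, as well as symmetric and positive semidefinite. Hence $\Id-\Pi$ annihilates constants and is a contraction for $|\cdot|_2$.

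\begin{lemma}\label{lem:correction}
If $0\le y_1\le\dots\le y_n\le1$, then
\[
|A_ry-y|_2\lesssim rn^{-1/4},\qquad|A_ry-y|_1\lesssim r^2n^{-1/2}.
\]
\end{lemma}

\begin{proof}
Row $j$ of $\Pi$ is the law of $J=1+\mathrm{Bin}(n-1,U)$, where $U$ has density $\beta_j$. We have $|\E J-j|=|1-2j/(n+1)|\le1$ and
\[
\operatorname{Var}J\le\frac{n-1}4+\frac{(n-1)^2}{4(n+2)}\le\frac{n-1}2 .
\]
Consequently,
\begin{equation}\label{eq:second}
\sum_l\Pi_{jl}(l-j)^2\le n .
\end{equation}
The vector $y$ is a constant plus a combination of steps, with nonnegative weights of sum at most one. So it suffices to treat $y_j=\ind\{j>k\}$ with $1\le k<n$. Put $z=(\Id-\Pi)y$, so that
\[
A_ry-y=\sum_{l=0}^{r-2}(\Id-\Pi)^lz .
\]
Let $w_j=1+|j-k|/\sqrt n$, and multiply and invert vectors coordinatewise. Comparison with an integral gives $|w^{-1}|_2^2\le3n^{-1/2}$. By \eqref{eq:second} and Markov's inequality,
\[
|z_j|\le\Pr(|J-j|\geq|j-k|)\le\min\{1,n/(j-k)^2\}\le4w_j^{-2}.
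\]
Thus $|z|_2\le|wz|_2\lesssim n^{-1/4}$. The first claim follows because $\Id-\Pi$ is a contraction.

The commutator of $\Pi$ with multiplication by $w$ has entries of absolute value $|w_j-w_l|\Pi_{jl}\le n^{-1/2}|j-l|\Pi_{jl}$. By \eqref{eq:second} and symmetry, its absolute row and column sums are at most one, and so its operator norm is at most one. It follows that $|w(\Id-\Pi)v|_2\le|wv|_2+|v|_2$ for every $v$. By induction,
\[
|w(\Id-\Pi)^lz|_2\le|wz|_2+l|z|_2\lesssim(l+1)n^{-1/4}.
\]
Summing over $l$ and using $|v|_1\le|w^{-1}|_2\,|wv|_2$ proves the second claim.
\end{proof}

The operator $\mathcal D=\mathcal B^*\mathcal B$ is the Bernstein--Durrmeyer operator of degree $n-1$. We use two classical results.

\begin{theorem}[Derriennic \citep{Derriennic}]\label{thm:spectrum}
The orthonormal Legendre polynomials $\varphi_0,\varphi_1,\dots$ on $[0,1]$ satisfy $\mathcal D\varphi_k=\lambda_k\varphi_k$, where $\lambda_k=\prod_{l=1}^k\frac{n-l}{n+l}$ for $k<n$ and $\lambda_k=0$ for $k\geq n$.
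\end{theorem}

\begin{theorem}[Jackson's inequality; {\citep[Chapter 7]{DL}}]\label{thm:jackson}
For $f\in L^2[0,1]$ and $k\geq1$,
\[
\sum_{l>k}\langle f,\varphi_l\rangle^2\lesssim\sup_{0<u\le1/k}\int_0^{1-u}\{f(p+u)-f(p)\}^2\diff p .
\]
\end{theorem}

\begin{lemma}\label{lem:bias}
Let $K^2=n\min\{n,\log(er)\}$. Under Assumption \ref{ass:holder}, almost surely,
\[
\|(\Id-\mathcal D)^rg_\mu\|_2^2\lesssim HK^{-(1+\alpha)} .
\]
\end{lemma}

\begin{proof}
Write $g=g_\mu$. Since $g$ is nondecreasing with values in $[0,1]$, we have $\int_0^{1-u}\{g(p+u)-g(p)\}\diff p\le u$. The integral of the squared increment is then at most $Hu^{1+\alpha}$. By Theorem \ref{thm:jackson}, and because $\|g\|_2\le1\le H$,
\begin{equation}\label{eq:tail}
\sum_{l\geq k}\langle g,\varphi_l\rangle^2\lesssim Hk^{-(1+\alpha)},\qquad k\geq1 .
\end{equation}
We claim that $(1-\lambda_k)^r\lesssim\min(1,k^2/K^2)$. Only $1\le k<K/3$ needs proof, and then $k<n/3$. The product formula gives $1-\lambda_k\le\sum_{l\le k}2l/n\le2k^2/n$. Since $\log\frac{n+l}{n-l}\le4l/n$ for $l\le n/2$, it also gives $\lambda_k\geq e^{-4k^2/n}\geq(er)^{-1/2}$. Therefore
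\[
(1-\lambda_k)^r\le\frac{2k^2}n\exp\Big(-\frac{r-1}{\sqrt{er}}\Big)\lesssim\frac{k^2}{n\log(er)}\le\frac{k^2}{K^2}.
\]
Grouping the indices into blocks $2^j\le k<2^{j+1}$ and using \eqref{eq:tail},
\[
\|(\Id-\mathcal D)^rg\|_2^2\lesssim H\sum_{j\geq0}\min(1,2^{4j}K^{-4})\,2^{-j(1+\alpha)}\lesssim HK^{-(1+\alpha)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:partial}]
Split the residuals at $T_0$ into two signed measures,
\[
\zeta_i=\frac1n\sum_j\{Y_{ij}-T_0(X_{ij})\}\delta_{X_{ij}},\qquad
\xi_i=\frac1n\sum_j(A_rY_i-Y_i)_j\,\delta_{X_{ij}},
\]
and let $\Lambda=\E(\zeta_1+\xi_1)$. Put $h=\hat T^{(r)}_{n,N}-T_0$. By \eqref{eq:estimator}, $\sum_i\int h^2\diff\mu_i^n\le2\sum_i\int h\diff(\zeta_i+\xi_i)$. Since $\E\mu_i^n=Q$,
\begin{equation}\label{eq:basic}
\|h\|_Q^2\le\Big|\int h^2\diff Z_{\mu^n}\Big|+2\Big|\int h\diff Z_\zeta\Big|+2\Big|\int h\diff Z_\xi\Big|+2\Big|\int h\diff\Lambda\Big| .
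\end{equation}
The first two terms are covered by Lemma \ref{lem:sampled}.

For the third term, Lemma \ref{lem:correction} and the Cauchy--Schwarz inequality give
\[
\sum_{I\in\mathcal I_L}|\xi_1|(I)^2\le|\xi_1|(\Omega)^2\lesssim\frac{r^4}n,\qquad
|\xi_1|(I)^2\le|A_rY_1-Y_1|_2^2\,\mu_1^n(I)\lesssim\frac{r^2}{\sqrt n}\,\mu_1^n(I).
\]
So Lemma \ref{lem:local} applies with $a_1\lesssim Lr^4/n$ and $a_2\lesssim r^2/(L\sqrt n)$. With $L\asymp\max(1,n^{1/2}N^{1/3}r^{-2})$, its remainder satisfies
\[
\E S\lesssim\frac{r^4}{nN}+\frac{r^2}{n^{1/2}N^{2/3}} .
\]

For the last term, let $f$ be a deterministic bounded Borel function and write $f_\mu=f\circ F_\mu^{-1}$. Given $(\mu_1,\nu_1)$, the vectors $(f(X_{1j}))_j$ and $Y_1$ are independent, with means $\mathcal Bf_{\mu_1}$ and $\mathcal BF_{\nu_1}^{-1}$. Moreover,
\[
\mathcal B^*A_r\mathcal B=\sum_{l=0}^{r-1}(\Id-\mathcal D)^l\mathcal D=\Id-(\Id-\mathcal D)^r .
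\]
Together with \eqref{eq:mean}, this yields
\[
\int f\diff\Lambda=\E\langle f_\mu,\mathcal B^*A_r\mathcal BF_\nu^{-1}\rangle-\E\langle f_\mu,g_\mu\rangle
=-\E\langle f_\mu,(\Id-\mathcal D)^rg_\mu\rangle .
\]
As $\E\|f_\mu\|_2^2=\|f\|_Q^2$, we get
\[
2\Big|\int f\diff\Lambda\Big|\le\frac12\|f\|_Q^2+2\,\E\|(\Id-\mathcal D)^rg_\mu\|_2^2 .
\]
The measure $\Lambda$ is deterministic and $f$ is arbitrary, so we may take $f=h$.

The multiples of $\|h\|_Q^2$ thus produced on the right of \eqref{eq:basic} add up to $\frac1{10}+\frac2{10}+\frac2{20}+\frac12=\frac9{10}$. Moving them to the left and using Lemma \ref{lem:bias},
\[
\E\|h\|_Q^2\lesssim\rho_N(\kappa_P)+\frac{r^4}{nN}+\frac{r^2}{n^{1/2}N^{2/3}}+HK^{-(1+\alpha)} .
\]
This proves \eqref{eq:oracle}, because $2r^2n^{-1/2}N^{-2/3}\le N^{-1}+r^4/(nN^{1/3})$ and $N^{-1}\le\rho_N(\kappa_P)$. For $r=\lfloor N^{1/13}\rfloor$ we have $\log(er)\asymp\log(eN)$ and
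\[
\frac{r^4}{nN^{1/3}}\le\frac1{nN^{1/39}}\lesssim\frac1{n\log(eN)}\le\{n\log(eN)\}^{-(1+\alpha)/2},
\]
which gives \eqref{eq:partial}.
\end{proof}

For the lower bounds we use Assouad's lemma in the following form. The case $M=1$ is Le Cam's two-point bound.

\begin{theorem}[Assouad; see {\citep[Section 2.7]{Tsybakov}}]\label{thm:assouad}
Consider models indexed by $\theta\in\{0,1\}^M$, with a common $Q$ and regression maps $T_\theta$ such that $\|T_\theta-T_{\theta'}\|_Q^2\geq\tau\sum_j|\theta_j-\theta_j'|$. Suppose that the laws of the data are within total variation distance $3/4$ whenever $\theta$ and $\theta'$ differ in one coordinate. Then every estimator satisfies $\max_\theta\E_\theta\|\hat T-T_\theta\|_Q^2\gtrsim M\tau$.
\end{theorem}

We also need a kernel that reproduces polynomials and has controlled variation.

\begin{lemma}\label{lem:kernel}
For every integer $m\geq1$ and every $w>0$, there is a continuous function $V$ on $\mathbb R$, supported in $[-w,w]$, with $\int|V|\le3$ and total variation at most $18m/w$, such that $\int qV=q(0)$ for all polynomials $q$ of degree at most $m$.
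\end{lemma}

\begin{proof}
By scaling we may take $w=1$. Let $k=m+2$. The de la Vall\'ee Poussin kernel $\mathcal V$ is a trigonometric polynomial of degree $2k-1$ such that, over one period, $\int|\mathcal V|\le3$ and $\int f\mathcal V=f(0)$ for all trigonometric polynomials $f$ of degree at most $k$. Bernstein's inequality in $L^1$ gives $\int|\mathcal V'|\le3(2k-1)$; see \citep{DL} for these facts. Set
\[
V(\sin\vartheta)=\{\mathcal V(\vartheta)+\mathcal V(\pi-\vartheta)\}\cos\vartheta,\qquad|\vartheta|\le\pi/2 .
\]
Then $\int qV=\int_{-\pi/2}^{3\pi/2}q(\sin\vartheta)\cos^2\vartheta\,\mathcal V(\vartheta)\diff\vartheta=q(0)$, and $\int|V|\le3$. The function $V$ vanishes at $\pm1$, and its total variation is at most $\int|\mathcal V'|+\int|\mathcal V|\le6k\le18m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The upper bound follows from Theorems \ref{thm:full} and \ref{thm:partial}, since $\rho_N(\kappa_P)\le2\rho_N(\kappa)$ on the class. For the lower bound it suffices to treat $\rho_N(\kappa)$ and the terms in $n$ separately.

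\medskip\noindent\emph{Step 1: the term $\rho_N(\kappa)$.}
Samples can be simulated from the measures, so we may assume full observation. Let $L$ be the largest element of $\LL$ with $L\kappa(L)^2\le N$. By maximality $(2NL)^{-1/2}<\kappa(2L)/N$, whence $\rho_N(\kappa)\le4\kappa(L)/N$. Put $M=\lfloor\kappa(L)\rfloor\le L$ and
\[
J_j=\Big[\frac{2j-2}{2M+1},\frac{2j-1}{2M+1}\Big],\qquad j=1,\dots,M+1 .
\]
Let $\mu$ be uniform on $J_j$ with probability $q_j$, where $q_j=1/L$ for $j\le M$ and $q_{M+1}=1-M/L$. When $\mu$ is uniform on $J_j$ we have $\mu(I)\le\min\{1,Q(I)/q_j\}$, so this outcome contributes at most $\min(L'q_j,1)$ to $\kappa_P(L')$. As $\kappa(L')$ is nondecreasing and $\kappa(L')/L'$ is nonincreasing,
\[
\kappa_P(L')\le1+M\min(L'/L,1)\le2\kappa(L'),\qquad L'\in\LL .
\]

Let $\delta=\frac1{32}\sqrt{L/N}\le1/(32M)$. For $\theta\in\{0,1\}^M$, with $\theta_{M+1}=0$, let $T_\theta$ equal $\frac14+\frac j{4(M+1)}+\theta_j\delta$ on $J_j$ and be affine between these intervals. It is nondecreasing and $1$-Lipschitz, with values in $[1/4,1/2]$. Each $T_\theta\circ F_\mu^{-1}$ is constant, so Assumption \ref{ass:holder} holds. Take
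\[
T_\epsilon(y)=y+\epsilon\min(4y,1,4-4y),
\]
where $\epsilon$ is independent of $\mu$ with density $\phi(x)=8\cos^2(4\pi x)$ on $[-1/8,1/8]$. These maps belong to $\T$, are $\frac32$-Lipschitz, and have mean the identity. All the models thus lie in $\mathcal P(\kappa,\alpha)$.

Observing a pair amounts to observing the index $j$ and the value of $T_\theta$ on $J_j$ plus $\epsilon$. Changing one coordinate of $\theta$ therefore moves the law of the $N$ pairs by a squared Hellinger distance of at most
\[
\frac NL\,\delta^2\int\{(\sqrt\phi)'\}^2=\frac{16\pi^2N\delta^2}L<\frac14 ,
\]
and hence by at most $1/2$ in total variation. Theorem \ref{thm:assouad} with $\tau=\delta^2/L$ bounds the risk below by a multiple of $M/N\gtrsim\rho_N(\kappa)$.

\medskip\noindent\emph{Step 2: two laws for the response.}
Now let $n<\infty$, and put
\[
m=\min\{n,\lceil\log(eN)\rceil\},\qquad w=\frac18\sqrt{\frac mn},\qquad\eta=\frac w{36m}=\frac1{288\sqrt{mn}} .
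\]
An integer $M\geq1$ and a spacing $d$ with $6\eta\le d\le1/(4M)$ will be chosen below. Define a staircase on $\mathbb R$ by
\[
s(p)=\frac1M\sum_{j=1}^M\min\Big\{1,\frac{(p-p_j)_+}\eta\Big\},\qquad p_j=\frac38+\Big(j-\frac12\Big)d .
\]
For $|t|\le w$, let $G_t$ be the increasing homeomorphism of $[0,1]$ given by
\[
G_t(p)=\frac18+\frac{p-t}2+\frac{s(p-t)}4\qquad\text{for }\frac14\le p-t\le\frac34 ,
\]
and affine on each of the two remaining intervals. It is the sum of $s(\cdot-t)/4$ and a continuous piecewise affine function with slopes in $[1/2,2]$. Let $\nu^t$ have quantile function $G_t$. Its density with respect to $\nu^0$ is $1+t\psi$, where $\psi=4(\ind_{[0,1/4]}-\ind_{[3/4,1]})$. Note that $\int\psi\diff\nu^0=0$ and $\int\psi^2\diff\nu^0=8$.

With $V$ from Lemma \ref{lem:kernel}, let $\sigma=\frac14\{\delta_0-V(t)\diff t\}$. This measure has total variation at most one and annihilates polynomials of degree at most $m$. Its positive and negative parts $\sigma_\pm$ thus have a common mass $c\le1/2$. Define the probability measures $\pi_\pm=\sigma_\pm+(1-c)\delta_0$, so that $\pi_+-\pi_-=\sigma$. The response will be $\nu^t$ with $t\sim\pi_+$ or $t\sim\pi_-$.

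Let $f_\pm$ be the resulting densities of $n$ unsorted draws from one response, relative to $(\nu^0)^{\otimes n}$. The atom of $\pi_-$ at zero gives $f_-\geq1/2$. Hence
\begin{align*}
\chi^2(f_+,f_-)&\le2\iint(1+8tt')^n\diff\sigma(t)\diff\sigma(t')
=2\sum_{k=m+1}^n\binom nk8^k\Big(\int t^k\diff\sigma\Big)^2\\
&\le2\sum_{k=m+1}^n\Big(\frac{8enw^2}k\Big)^k\le2\sum_{k=m+1}^ne^{-k}\le\frac1N .
\end{align*}
Here we used $8enw^2/k\le e/8<1/e$, and the fact that the sums are empty unless $m\geq\log(eN)$. For $N$ independent responses the Kullback--Leibler divergence is therefore at most one. By Pinsker's inequality, the total variation distance is less than $3/4$.

\medskip\noindent\emph{Step 3: separation of the mean quantile functions.}
Let $\bar G_\pm=\int G_t\diff\pi_\pm(t)$. Since $w\le1/8$ and $\sigma$ annihilates affine functions,
\[
\bar G_+-\bar G_-=\frac1{16}(s-s*V)\qquad\text{on }[3/8,5/8].
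\]
Write $\Delta f=f(\cdot+\eta)-f$. The function $\Delta s$ consists of $M$ disjoint tents of height $1/M$ and base $2\eta$, so $\|\Delta s\|_2^2=2\eta/(3M)$. Similarly $\|\Delta^2s\|_2^2=\eta/M$, and $\Delta^2s$ is supported in $E=[p_1-2\eta,p_M+\eta]$. By Lemma \ref{lem:kernel}, $\int|\Delta V|\le18m\eta/w=1/2$. Young's inequality then gives
\[
\|\Delta^2(s*V)\|_2=\|(\Delta s)*(\Delta V)\|_2\le\frac12\sqrt{\eta/M}.
\]
The sets $E$, $E+\eta$ and $E+2\eta$ lie in $[3/8,5/8]$. Therefore
\[
4\|s-s*V\|_{L^2[3/8,5/8]}\geq\|\Delta^2(s-s*V)\|_{L^2(E)}\geq\frac12\sqrt{\eta/M},
\]
and so
\begin{equation}\label{eq:separation}
\|\bar G_+-\bar G_-\|_2^2\gtrsim\eta/M .
\end{equation}

\medskip\noindent\emph{Step 4: embedding in the model.}
Take $M=\lfloor(24\eta)^{-\alpha}\rfloor$ and $d=1/(4M)$. Then $d\geq6\eta$ and $\eta^\alpha\le1/M\le48\eta^\alpha$. Over an interval of length $u\le1$, the increment of $s$ is at most $u/(M\eta)$ if $u\le\eta$, and at most $4u+2/M$ otherwise. In both cases it is at most $100u^\alpha$. Hence $G_t$ and $\bar G_\pm$ are $\alpha$-H\"older with constant $27$.

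Let $\mu$ be Lebesgue measure on $\Omega$, so that $\kappa_P=1$. In the model with sign $\pm$, set $T_0=\bar G_\pm/27$, draw $t\sim\pi_\pm$, and let
\[
T_\epsilon(y)=\frac1{27}G_t\{\bar G_\pm^{-1}(27y)\}\quad\text{for }y\le\frac1{27},\qquad T_\epsilon(y)=y\quad\text{otherwise}.
\]
Then $T_\epsilon\in\T$ and $\E T_\epsilon(y)=y$, so both models lie in $\mathcal P(\kappa,\alpha)$. The response is $\nu^t$ scaled by $1/27$. The covariate samples are independent of the response samples and have the same law in both models. By Step 2, \eqref{eq:separation} and the two-point case of Theorem \ref{thm:assouad}, the risk is at least a multiple of
\[
\eta^{1+\alpha}\asymp(mn)^{-(1+\alpha)/2}\asymp\{n\log(eN)\}^{-(1+\alpha)/2}+n^{-(1+\alpha)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lip}]
We keep the notation of the preceding proof. The maps in Step 1 are $\frac32$-Lipschitz, so the lower bound $\rho_N(\kappa)$ holds in every case. If $\alpha=1$ in Step 4, then $1/(M\eta)\le48$, and the slopes of $G_t$ and $\bar G_\pm$ lie in $[1/2,14]$. The maps $T_0$ and $T_\epsilon$ are then $28$-Lipschitz. This proves the first assertion.

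For the second, use Steps 2 and 3 with $M=m$ and $d=6\eta$, so that $Md=w/6\le1/4$. With $J=[3/8-w,3/8+2w]$, we have $G_t'\le2+(9/w)\ind_J$ for all $|t|\le w$. Let $G_*$ be the homeomorphism of $[0,1]$ with derivative $\frac12+\frac1{6w}\ind_J$. Then $G_t'\le54G_*'$.

Let $\mu$ be the fixed, absolutely continuous measure with quantile function $G_*$. Let the quantile function $G$ of the response be $G_*$ with probability $1/2$, and $G_t$ with $t\sim\pi_\pm$ otherwise. Its mean is $\tilde G_\pm=(G_*+\bar G_\pm)/2$. This is model \eqref{eq:model} with
\[
T_0=\tilde G_\pm\circ G_*^{-1},\qquad T_\epsilon=G\circ\tilde G_\pm^{-1}.
\]
Both maps are $108$-Lipschitz, since $G'\le54G_*'$ and $G_*'/2\le\tilde G_\pm'\le54G_*'$. By convexity, mixing with a common component does not increase the Kullback--Leibler divergence bounded in Step 2. By \eqref{eq:separation}, the squared $L^2(Q)$ distance between the two regression maps is
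\[
\frac14\|\bar G_+-\bar G_-\|_2^2\gtrsim\frac\eta m\asymp n^{-1/2}m^{-3/2}\asymp n^{-1/2}\{\log(eN)\}^{-3/2}+n^{-2}.
\]
The two-point case of Theorem \ref{thm:assouad} completes the proof.
\end{proof}

\end{document}
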